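# OPTIMAL LOG-LOSS STOCHASTIC AUTOREGRESSION FROM FULL TRACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

What does it cost to predict the answer of an autoregressive generator under logarithmic loss, given its full trajectories? For unrestricted logistic generators with memory $d$ and horizon $M$, the known bound at constant confidence is $O(d\log(Md)\log(1/\epsilon)/\epsilon)$ trajectories for squared error. The known guarantee for the stronger Kullback–Leibler (KL) loss is derived from it by smoothing. We determine the KL sample complexity up to universal constants. For all large $d$, all small $\epsilon$, all $\delta\le 1/2$, and every horizon, it is

$$\Theta\left(\frac{d\log\min\{d,1/\epsilon\}+\log(1/\delta)\min\{d,\log(1/\epsilon)\}}{\epsilon}\right).$$

In particular, $O(d\log d/\epsilon)$ trajectories suffice at constant confidence, with no factor $\log M$ or $\log(1/\epsilon)$, and the factor $\log d$ is necessary. The weights and the prompt distribution are arbitrary.

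The learner fits one generator and then learns on which prompts to distrust it. We show that the Hellinger distance between two trajectory laws is comparable to the probability that one weight vector leaves a random polyhedron with Boolean normals. Such polyhedra have few shallow intersection patterns, so the possible error profiles of a good fit have entropy $O(d\log d)$. The lower bound uses polynomial designs to simulate large integer features with Boolean ones. The upper bound extends to every finite-valued trajectory statistic. Our final predictor is improper, and we prove that proper learners need exponentially many samples.

## 1 INTRODUCTION

Autoregressive models are trained and evaluated with logarithmic loss. This loss heavily penalizes a confident error, even on a rare prompt. Squared error and Hellinger distance are bounded, so they barely register such an error. A learner judged by logarithmic loss must therefore know where its fitted model may be wrong.

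Doron-Arad et al. (2026) introduced a PAC model for stochastic autoregression. A generator runs for $M$ steps from a random prompt, the learner sees the full trace, and the target is the law of the last token. Their central example is the logistic class

$$p_w(1\mid s)=\sigma(\langle w,\mathrm{tail}_d(s)\rangle),\qquad w\in\mathbb R^d .$$

Dewasurendra (2026) proved that trajectory Hellinger risk and final-token squared error at most $\epsilon$ are attainable from

$$O\left(\frac{d\log(Md)\log(1/\epsilon)+\log(1/\delta)}{\epsilon}\right) \tag{1}$$

traces. That paper also gives a lower bound of order $(d+\log(1/\delta))/\epsilon$ at $M=1$. The revised version of Doron-Arad et al. (2026) adopts forward KL divergence, the excess logarithmic loss, which dominates squared error. It smooths the estimator behind (1) to obtain a $\widetilde O(d/\epsilon)$ bound with logarithmic dependence on the horizon.

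We settle the problem under this stronger loss. Define

$$\Gamma(d,\epsilon,\delta)=d\log\min\{d,1/\epsilon\}+\log(1/\delta)\min\{d,\log(1/\epsilon)\}. \tag{2}$$

The sample complexity is $\Theta(\Gamma/\epsilon)$ at every horizon. At constant confidence, the product of logarithms in (1) is replaced by $\log\min\{d,1/\epsilon\}$, which is at most either factor.

Sharpening the Hellinger analysis does not give this rate. Our first stage is a proper estimator that meets both guarantees in (1) with neither logarithm. Smoothing it at a constant level still yields only $O(d\log(1/\epsilon)/\epsilon)$ in KL. With real-valued features, that order is necessary already at one step. Any further gain has to use the Boolean states.

The main idea is geometric. Fix the first-stage weights $v$. For each prompt $x$ we construct a random polyhedron $P_x$, with normals in $\{0,\pm1\}^d$, such that

$$\Pr(w\notin P_x)\asymp h^2(Q_{v,x},Q_{w,x})\qquad\text{for all } w. \tag{3}$$

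Here $Q_{w,x}$ is the trajectory law. A longer horizon adds inequalities to $P_x$. However, a polytope with such normals has at most $(2d+1)^d$ vertices, regardless of how many inequalities define it. Random sampling turns this fact into a cover of size $d^{O(d)}$ for the ways in which a good fit can be wrong. Aggregating over the cover chooses a smoothing level for each prompt.

**Contributions.**

1. We bound the local entropy of trajectory error profiles independently of the horizon, the weights, and the number of prompts.
2. We learn the final token in KL from $O(\Gamma/\epsilon)$ full traces, and extend the bound to every finite-valued statistic.
3. We prove a lower bound that matches in $d$, $\epsilon$, and $\delta$ at every horizon.
4. We show that proper KL learning requires $2^{\Omega(d)}/\epsilon$ samples at one step when $\epsilon\le 1/(8d)$.

## 2 Setting

Let $\mathrm{tail}_d(s)$ be the last $d\ge2$ bits of the string $s$, with zeros added on the left if needed. Let $\sigma(t)=1/(1+e^{-t})$. A logistic generator uses

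$$p_w(1\mid s)=\sigma(\langle w,a(s)\rangle),\qquad w\in\mathbb R^p .$$

The class $\mathcal F_\sigma(d)$ of Dewasurendra (2026) has $a(s)=\mathrm{tail}_d(s)$ and $p=d$. The revised class of Doron-Arad et al. (2026) has an intercept, so that $a(s)=(1,\mathrm{tail}_d(s))$ and $p=d+1$. Theorems 2–5 hold for both classes.

A prompt matters only through its tail, so we take $\mathcal X=\{0,1\}^d$. The trajectory law is

$$Q_{w,x}(z)=\prod_{t=1}^M p_w(z_t\mid xz_{<t}).$$

The learner receives independent pairs $(X_i,Z_i)$ with $X_i\sim P_X$ and $Z_i\sim Q_{w_\star,X_i}$. Both $P_X$ and $w_\star$ are unknown. The sample space is finite, so every estimator below is measurable.

We write $h^2(P,Q)=1-\sum_z\sqrt{P(z)Q(z)}$ and

$$\mathcal H(w)=\mathbb E_X h^2(Q_{w_\star,X},Q_{w,X}).$$

A *statistic* is a known map $\phi:\mathcal X\times\{0,1\}^M\to\{1,\dots,K\}$ with $K\ge2$. Let $f_w(\cdot\mid x)$ be the law of $Y=\phi(x,Z)$ under $Q_{w,x}$, and put $f_\star=f_{w_\star}$. The KL risk of a conditional law $f$ is

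$$\mathcal R(f)=\mathbb E_X\,\mathrm{KL}\big(f_\star(\cdot\mid X)\,\|\,f(\cdot\mid X)\big).$$

For the final token $Y=Z_M$, let $m^{d,M}_{\mathrm{KL}}(\epsilon,\delta)$ be the smallest number of traces from which some learner achieves $\mathcal R(\widehat f)\le\epsilon$ with probability at least $1-\delta$, for all $P_X$ and $w_\star$. By Pinsker's inequality, such a learner has final-token squared error at most $\epsilon/2$.

Logarithms are natural. The letters $c,C$ denote positive universal constants whose values may vary.

### 2.1 Error profiles

Fix reference weights $v$. The one-step affinity at a state $s$ is

$$\alpha_w(s)=\sum_{z\in\{0,1\}}\sqrt{p_v(z\mid s)\,p_w(z\mid s)}.$$

**Definition 1** (Error profile). The error profile of $w$ relative to $v$ is

$$\pi_w(x)=1-\mathbb E_{Z\sim Q_{v,x}}\prod_{t=1}^M\alpha_w(xZ_{<t}).$$

It takes values in $[0,1]$, and $\pi_v=0$.

## 3 Main results

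We begin with the structural statement.

**Theorem 2** (Local entropy of error profiles). *Fix any $v\in\mathbb R^p$ and any horizon.*

*(a) For all $w$ and $x$,*

$$\tfrac1{21}\,h^2(Q_{v,x},Q_{w,x})\le\pi_w(x)\le4\,h^2(Q_{v,x},Q_{w,x}).$$

*(b) Let $x_1,\dots,x_t$ be prompts, let $R\ge1$, and put $W=\{w:\sum_i\pi_w(x_i)\le R\}$. There is a set $W_0\subseteq W$ with*

$$\log|W_0|\le Cp\log(2pR)$$

*such that every $w\in W$ satisfies $\sum_i|\pi_w(x_i)-\pi_{w'}(x_i)|\le1$ for some $w'\in W_0$.*

Both the radius and the accuracy in (b) are sums over the prompts. The average accuracy is thus $1/t$, while the size bound does not depend on $t$.

**Theorem 3** (Finite-valued trajectory statistics). *Let $M\ge1$ and $0<\epsilon,\delta\le1/2$. For every statistic with $K$ values, there is a learner that uses at most*

$$\frac C\epsilon\Big[\Gamma(d,\epsilon,\delta)+\big(d+\log(1/\delta)\big)\log K\Big]$$

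*full traces and achieves $\mathcal R(\widehat f)\le\epsilon$ with probability at least $1-\delta$, for all $P_X$ and $w_\star$.*

The second term is at most $\Gamma$ when $K\le\min\{d,1/\epsilon\}$. For example, the joint law of any $\lfloor\log_2\min\{d,1/\epsilon\}\rfloor$ tokens is learned from $O(\Gamma/\epsilon)$ traces.

### 3.1 The optimal final-token rate

Taking $K=2$ gives the main upper bound.

**Theorem 4** (Horizon-free KL rate). *For all $d\ge2$, $M\ge1$, and $0<\epsilon,\delta\le1/2$,*

$$m^{d,M}_{\mathrm{KL}}(\epsilon,\delta)\le C\,\frac{d\log\min\{d,1/\epsilon\}+\log(1/\delta)\min\{d,\log(1/\epsilon)\}}{\epsilon}.$$

**Theorem 5** (Matching lower bound at every horizon). *There are constants $c,d_0,\epsilon_0>0$ such that, for all $d\ge d_0$, $M\ge1$, $0<\epsilon\le\epsilon_0$, and $0<\delta\le1/2$,*

$$m^{d,M}_{\mathrm{KL}}(\epsilon,\delta)\ge c\,\Gamma(d,\epsilon,\delta)/\epsilon .$$

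At constant confidence, the sample complexity is therefore $\Theta(d\log(1/\epsilon)/\epsilon)$ for $\epsilon\ge1/d$ and $\Theta(d\log d/\epsilon)$ for $\epsilon\le1/d$.

### 3.2 The cost of properness

The estimator behind (1) is proper, meaning that it outputs a member of the class. This property cannot be kept under logarithmic loss. Let $F_d$ be the $d$-th Fibonacci number, with $F_1=F_2=1$.

**Theorem 6** (Proper learners). *Let $d\ge3$, $M=1$, and $0<\epsilon\le1/(8d)$. Every proper learner for $\mathcal F_\sigma(d)$ that achieves KL risk at most $\epsilon$ with probability at least $2/3$ uses at least $F_d/(16\epsilon)$ samples.*

## 4 Why a good fit has few error profiles

Part (a) of Theorem 2 is a martingale calculation, given in Appendix A. Here we prove part (b).

Call a polyhedron in $\mathbb R^p$ *Boolean* if it is defined by finitely many inequalities $\langle a,w\rangle\le b$, with nonzero $a\in\{0,\pm1\}^p$ and arbitrary real $b$.

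Let $\vartheta(t)=\arcsin\sqrt{\sigma(t)}$. This is an acute angle that increases continuously with $t$, and

$$\alpha_w(s)=\cos\big(\vartheta(\langle w,a(s)\rangle)-\vartheta(\langle v,a(s)\rangle)\big).$$

Hence a condition $\alpha_w(s)\ge U$ confines $\langle w,a(s)\rangle$ to a closed interval, possibly unbounded. Draw $Z\sim Q_{v,x}$ and independent uniform variables $U_1,\dots,U_M$ on $[0,1]$. Then

$$P_x=\{w:\alpha_w(xZ_{<j})\ge U_j\text{ for all }j\le M\}$$

is a Boolean polyhedron, and $\Pr(w\notin P_x)=\pi_w(x)$. Together with part (a), this is (3).

For polyhedra $P_1,\dots,P_N$, the *pattern* of $w$ is $J(w)=\{i:w\notin P_i\}$. Appendix B proves the following count.

**Lemma 7** (Shallow patterns). *For any finite family of Boolean polyhedra in $\mathbb R^p$ and any $R\ge1$, at most $e\,[2(R+1)(2p+1)]^p$ distinct patterns have size at most $R$.*

*Proof of Theorem 2(b).* Let $F\subseteq W$ be finite and nonempty, with $\sum_i|\pi_w(x_i)-\pi_{w'}(x_i)|>1$ for all distinct $w,w'\in F$. Put $s=\lceil\log(4|F|)\rceil$. Draw $s$ copies of $P_{x_i}$ for each $i$, all independently.

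Two distinct members of $F$ have the same pattern with probability at most

$$\prod_i\big(1-|\pi_w(x_i)-\pi_{w'}(x_i)|\big)^s\le e^{-s}\le\frac1{4|F|}.$$

Also $\mathbb E|J(w)|\le sR$, so $|J(w)|>4sR$ has probability at most $1/4$. Each $w\in F$ therefore has, with probability at least $1/2$, a pattern of size at most $4sR$ that no other member shares. Some outcome has at least $|F|/2$ such patterns. Lemma 7 gives

$$|F|\le2e\,(30psR)^p .$$

Thus $s\le Cp\log(2pR)+p\log s$. Since $p\log s\le s/2+p\log(2p)$, we obtain $\log|F|\le s\le Cp\log(2pR)$. A set $F$ of maximum size is the required cover. $\square$

## 5 From error profiles to logarithmic loss

The proof of Theorem 3 uses three auxiliary statements, proved in Appendices C and D. Throughout, put

$$k=d+\log(1/\delta).$$

The first statement supplies the reference weights.

**Proposition 8** (First stage). *From $m$ full traces, a proper estimator returns $v$ such that $\mathcal H(v)\le Ck/m$ with probability at least $1-\delta$.*

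The second shows that, for a fixed number of values, smoothing costs no logarithm if its level is comparable to the local error.

**Lemma 9** (Smoothing). *Let $a,b$ be laws on $K\ge2$ points with $h^2(a,b)\le\eta$, and let $\lambda>0$. Then $a\le2b+4\eta$ pointwise, and*

$$\mathrm{KL}\left(a\,\Big\|\,\frac{b+\lambda/K}{1+\lambda}\right)\le C\big[(\eta+\lambda)\log K+\eta\log(1+\eta/\lambda)\big].$$

The third aggregates over lists that depend on the unordered prompts.

**Lemma 10** (Aggregation). *Let $\Lambda,H\ge1$, and let $\underline f(y\mid x)>0$ satisfy $f_\star\le e^\Lambda\underline f$. Assign to each finite multiset $S$ of prompts a nonempty list $\mathcal G(S)$ of at most $e^H$ conditional laws $g$, each satisfying $\underline f\le g\le e^\Lambda\underline f$.*

*Given $2m$ independent examples, let $\mathcal E$ be the event that, for every $m<t\le2m$, some $g\in\mathcal G(X_1,\dots,X_t)$ satisfies*

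$$\sum_{i\le t}\mathrm{KL}\big(f_\star(\cdot\mid X_i)\,\|\,g(\cdot\mid X_i)\big)\le H.$$

*An estimator $\widehat f$ that uses only the lists and the examples satisfies*

$$\Pr\left(\mathcal E\ \text{ and }\ \mathcal R(\widehat f)>\frac{10H+24(2+\Lambda)\log(3/\delta)}m\right)\le\delta .$$

*Proof of Theorem 3.* We use $4m$ traces, where $m\ge2k$. Put $\Delta=\min\{m/k,2^d\}$. We first show that, with probability at least $1-\delta$,

$$\mathcal R(\widehat f)\le\frac Cm\Big[d\log\min\{d,m/k\}+\log(1/\delta)\log\Delta+k\log K\Big]. \tag{4}$$

The argument uses four random events, each with failure probability at most $\delta/4$.

**Step 1: a reference generator.** Apply Proposition 8 to the first $m$ traces. Define profiles relative to its output $v$, and write

$$\eta(x)=h^2(Q_{v,x},Q_{w_\star,x}),\qquad\pi_\star=\pi_{w_\star}.$$

Condition on the event $\mathbb E_X\eta(X)\le Ck/m$. By data processing, $h^2(f_\star(\cdot\mid x),f_v(\cdot\mid x))\le\eta(x)$. For a positive function $\lambda$, define

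$$g_\lambda(y\mid x)=\frac{f_v(y\mid x)+\lambda(x)/K}{1+\lambda(x)}.$$

**Step 2: a minimum smoothing level.** Let $N(x)$ count the occurrences of $x$ among the next $m$ prompts. Bernstein's inequality and a union bound over the $2^d$ prompts give

$$|N(x)-mP_X(x)|\le mP_X(x)/2+Ck\qquad\text{for all }x.$$

Condition on this event. Then $N(x)+k$ and $mP_X(x)+k$ agree up to constant factors. Set

$$u(x)=\frac k{N(x)+k},\qquad\rho(x)=\frac km+2^{-d}u(x).$$

Both functions are at most $1$. We have $\eta(x)\le\min\{1,Ck/(mP_X(x))\}$ and $P_X(x)u(x)\le Ck/m$. Consequently,

$$\eta\le Cu,\qquad u\le\Delta\rho,\qquad\mathbb E_X\rho(X)\le Ck/m. \tag{5}$$

Lemma 9 now gives $\mathcal R(g_\rho)\le Ck\log(\Delta K)/m$. This implies (4) if $\log(1/\delta)\ge d$ or $m/k\le d$, and in those cases the learner outputs $g_\rho$. In the next two steps we may assume $k<2d$ and $m/k>d$.

**Step 3: candidate smoothing levels.** For $w\in\mathbb R^p$, put

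$$\lambda_w=\rho+\min\{\pi_w,u\},\qquad\underline f=(f_v+\rho/K)/3.$$

Since $\rho\le\lambda_w\le\min\{2,(1+\Delta)\rho\}$, we have

$$\underline f\le g_{\lambda_w}\le3(1+\Delta)\underline f.$$

Lemma 9 and (5) give $f_\star\le2f_v+4\eta\le C\Delta K\underline f$. The pointwise conditions of Lemma 10 thus hold with $\Lambda=\log(C\Delta K)$.

Let $X_1,\dots,X_{2m}$ be the remaining prompts. The function $\pi_\star+\rho$ takes values in $[0,2]$ and has mean at most $Ck/m$, by Theorem 2(a). For a large universal constant $C_1$, a Chernoff bound gives

$$\sum_{i\le2m}(\pi_\star+\rho)(X_i)\le R:=C_1k \tag{6}$$

with probability at least $1-\delta/4$.

For each multiset $S$, fix a cover $W_0(S)$ from Theorem 2(b) with this $R$. Let $\mathcal G(S)=\{g_{\lambda_w}:w\in W_0(S)\}$. These lists do not depend on $P_X$ or $w_\star$ except through the data. Since $k<2d$, they satisfy $\log|\mathcal G(S)|\le Cd\log d$.

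**Step 4: each list contains a good candidate.** Assume (6) and fix $t\le2m$. Some $w\in W_0(X_1,\dots,X_t)$ satisfies

$$\sum_{i\le t}|\pi_w-\pi_\star|(X_i)\le1,\qquad\sum_{i\le t}(\eta+\lambda_w)(X_i)\le Ck.$$

At a prompt where $\pi_w\ge\pi_\star/2$, Theorem 2(a) and (5) give

$$\eta\le\min\{42\pi_w,Cu\}\le C\lambda_w .$$

At every other prompt, $\eta\le42|\pi_w-\pi_\star|$ and $\log(1+\eta/\lambda_w)\le\log(C\Delta)\le Cd$. Summing over the two kinds of prompts yields

$$\sum_{i\le t}\eta(X_i)\log\left(1+\frac{\eta(X_i)}{\lambda_w(X_i)}\right)\le Cd.$$

By Lemma 9, the summed KL divergence of $g_{\lambda_w}$ is at most $Cd\log K$. Hence (6) implies the event $\mathcal E$ with $H=Cd\log(dK)$. Lemma 10, applied with $\delta/4$, proves (4).

**Step 5: sample size.** Let $D=\Gamma+k\log K$ and $m=\lceil C_0D/\epsilon\rceil$. Note that $k\log2\le D\le k\log(K/\epsilon)$. For large $C_0$, this gives $2\le m/k\le2C_0K/\epsilon^2$. The bracket in (4) is then at most

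$$2\Gamma+k\log(2C_0K)+k\log K\le CD\log C_0 .$$

The risk is at most $C\epsilon\log(C_0)/C_0$, which is at most $\epsilon$ for a large universal $C_0$. $\square$

## 6 Lower bound and interpretation

The hard instance has $\Omega(d)$ independent groups of $R$ prompts. In each group, either every label is $0$ or one unknown prompt has label $1$. A learner that has seen only zeros in a group must hedge across its unseen prompts, at a cost of order $\log R$.

Encoding each group separately in binary would take about $\log R$ coordinates, which cancels this gain. The next lemma uses a constant number of coordinates per group, by sharing coordinates through the polynomial designs of Nisan & Wigderson (1994).

**Lemma 11** (Independent groups on the cube). *Let $q$ be prime, $G=q^3$, and $R\le\sqrt q$ a positive integer. There are distinct nonzero vectors $x_{j,r}\in\{0,1\}^{9G}$, for $1\le j\le G$ and $1\le r\le R$, with the following property. For every $s\in\{0,\dots,R\}^G$, some $w$ satisfies*

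$$\langle w,x_{j,r}\rangle=\tfrac12-(r-s_j)^2\qquad\text{for all }j,r.$$

*Proof.* Let $S_1,\dots,S_G\subseteq\mathbb F_q^2$ be the graphs of the polynomials of degree at most two. Each has $q$ points, and any two share at most two points.

Form a block with one coordinate for each point of $\mathbb F_q^2$ and two private coordinates for each $j$. It has at most $3G$ coordinates. Given $\theta\in\mathbb R^G$, assign weight $\sum_{j:\,y\in S_j}\theta_j$ to the point $y$. Assign weight $-\theta_j$ to each private coordinate of $j$.

For $1\le t\le q$, choose $T\subseteq S_j$ of size $t$. Let $b(j,t)$ be the Boolean vector with ones on $T$ and on exactly $|T\cap S_i|$ private coordinates of each $i\ne j$. Its score is

$$\sum_i|T\cap S_i|\,\theta_i-\sum_{i\ne j}|T\cap S_i|\,\theta_i=t\,\theta_j .$$

Use three blocks with separate parameters, and put $x_{j,r}=(b(j,1),b(j,r),b(j,r^2))$, padded with zeros. Its score is $\theta_j+\theta'_jr+\theta''_jr^2$. We may therefore choose any quadratic in $r$, independently for each $j$. These scores are distinct nonzero linear forms in the parameters, so the vectors are distinct and nonzero. $\square$

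The lemma provides $\Omega(d)$ groups of size $\Omega(d^{1/6})$. Appendix E derives the first term of $\Gamma$ from it, proves the confidence term, and transfers both to every horizon.

The same proof shows why the upper bound needs Boolean states. With real features, group $j$ can use $(1,r,r^2)$ in three private coordinates, with no limit on $R$. The argument of Appendix E.2 then gives $\Omega(d\log(1/\epsilon)/\epsilon)$ for all small $\epsilon$. On the cube, Theorem 2 stops this growth at $\log d$.

## 7 Related work

**Autoregressive chain-of-thought theory.** Joshi et al. (2025) introduced the deterministic model, for which Hanneke et al. (2026) and Li (2026) obtained horizon-free bounds under zero-one loss. The closest works are Doron-Arad et al. (2026), who formulate the stochastic problem and its KL version, and Dewasurendra (2026), who proves (1). Smoothing a full-trace Hellinger estimator is the approach of the former paper. We learn the smoothing level as a function of the prompt. Foster et al. (2024) give trajectory Hellinger bounds for linear policies with bounded parameters.

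**Prediction under logarithmic loss.** Qian et al. (2024) obtain expected excess risk $O(d\log n/n)$ for unrestricted logistic regression, even under misspecification. Their priors depend on the unordered design, including the test point. At $M=1$, our results identify the sharp rate for well-specified models on the cube. Lemma 10 combines their transductive viewpoint with progressive mixtures (Yang & Barron, 1999) and the forward and reverse martingale argument of Aden-Ali et al. (2023). Step 2 and our confidence lower bound follow ideas of Mourtada (2025) for discrete distributions. Gaps between proper and improper logistic prediction were shown by Hazan et al. (2014) and Foster et al. (2018).

**Geometry and Hellinger distance.** Lemma 7 uses the sampling method of Clarkson & Shor (1989). Its vertex bound is a dual form of the classical $d^{O(d)}$ bound on the facets of 0/1 polytopes (Ziegler, 2000). That order is attained (Bárány & Pór, 2001; Castillo & Ferroni, 2026). Passing from patterns to a cover by random sampling is due to Dudley (1978). Theorem 2(a) is a discrete-time estimate in the theory of Hellinger processes (Jacod & Shiryaev, 2003). The first stage combines Helly's theorem, sample compression (Littlestone & Warmuth, 1986), and blockwise comparisons in the style of median-of-means tournaments (Lugosi & Mendelson, 2020).

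## 8 Conclusion

Learning the final token of an unrestricted logistic generator in KL takes $\Theta(\Gamma/\epsilon)$ full traces, whatever the horizon. At constant confidence, the remaining logarithm is the cost of locating the errors of a good fit. Boolean states limit that cost to $\log d$, and polynomial designs show that the limit is reached. We do not know whether the optimal rate is attainable in polynomial time.

## Reproducibility Statement

The results are theoretical and involve no computation. Sections 4–6 and Appendices A–F contain all proofs. Beyond elementary probability and information inequalities, they use Helly's theorem, Bertrand's postulate, and the Chernoff, Hoeffding, and Bernstein bounds.

## A COMPARISON WITH HELLINGER DISTANCE

We prove Theorem 2(a). Fix $w$ and $x$, and take expectations under $Z\sim Q_{v,x}$. With $s_j=xZ_{<j}$, define

$$A_t=\prod_{j\le t}\alpha_w(s_j),\qquad L_t=\prod_{j\le t}\sqrt{\frac{p_w(Z_j\mid s_j)}{p_v(Z_j\mid s_j)}},\qquad A_0=L_0=1.$$

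The process $A_t$ is positive, nonincreasing, and predictable. Both $L_t^2$ and $L_t/A_t$ are martingales with mean one. For a stopping time $\tau\le M$, put $\eta_\tau=1-\mathbb EL_\tau$. Then

$$\mathbb E(L_\tau-1)^2=2\eta_\tau,\qquad\eta_\tau=\mathbb E\big[L_\tau(1/A_\tau-1)\big]. \tag{7}$$

Write $\eta=\eta_M=h^2(Q_{v,x},Q_{w,x})$ and $\pi=1-\mathbb EA_M=\pi_w(x)$.

Every real $L$ satisfies $L+(1-L)^2\ge3/4$. Together with (7), this gives

$$\tfrac34\pi\le\mathbb E[L_M(1-A_M)]+\mathbb E(1-L_M)^2\le3\eta .$$

Thus $\pi\le4\eta$.

For the other direction, let $\tau=\max\{t\le M:A_t\ge1/2\}$. It is a stopping time because $A_t$ is predictable and nonincreasing. Markov's inequality gives $\Pr(\tau<M)\le2\pi$. Since $\mathbb E(1-A_\tau)^2\le\mathbb E(1-A_\tau)\le\pi$, equation (7) and Cauchy–Schwarz give

$$\eta_\tau\le2\,\mathbb E[L_\tau(1-A_\tau)]\le2\pi+2\sqrt{2\eta_\tau\pi}\le6\pi+\eta_\tau/2 .$$

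Hence $\eta_\tau\le12\pi$. Finally, $L_M\ge L_\tau\mathbf 1\{\tau=M\}$, so

$$\eta\le\eta_\tau+\mathbb E[L_\tau\mathbf 1\{\tau<M\}]\le12\pi+2\pi+\sqrt{24\pi\cdot2\pi}\le21\pi .\qquad\square$$

## B COUNTING SHALLOW PATTERNS

We prove Lemma 7. Choose one witness for each pattern of size at most $R$, and a box $P_0$ containing all the witnesses.

Increase the right-hand sides of all inequalities slightly, including those of the box. Small increases preserve the patterns of the witnesses. We can choose them so that no point makes more than $p$ inequalities tight. Indeed, any $p+1$ normals are linearly dependent, so simultaneous tightness imposes a nontrivial linear equation on the right-hand sides. There are only finitely many such equations to avoid.

**Anchors.** Fix one of the patterns $J$. Let $D_J$ be the set of points $y\in P_0$ such that:

- $y\in P_i$ for each $i\notin J$;
- some inequality of $P_i$ is tight or violated at $y$ for each $i\in J$.

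This set is compact and contains the witness. Choose a point $y$ of largest Euclidean norm in $D_J$, and call it the anchor of $J$. Let $T(y)$ be the set of indices $i\ge1$ such that $y\in P_i$ and some inequality of $P_i$ is tight at $y$. Then

$$|T(y)|\le p,\qquad J(y)\subseteq J\subseteq J(y)\cup T(y).$$

In particular, $|J(y)|\le R$, and one anchor serves at most $2^p$ patterns.

The tight normals belonging to $P_0$ and to the $P_i$ with $i\in T(y)$ span $\mathbb R^p$. Otherwise, a small nonzero vector $h$ orthogonal to them would give $y\pm h\in D_J$. One of these two points has larger norm than $y$.

**Sampling.** Keep each $P_i$ with $i\ge1$ independently with probability $1/(R+1)$. Let $P$ be the intersection of $P_0$ with the kept polyhedra. An anchor $y$ is a vertex of $P$ if all of $T(y)$ and none of $J(y)$ are kept. This has probability at least

$$(R+1)^{-p}\left(1-\frac1{R+1}\right)^R\ge\frac{(R+1)^{-p}}e .$$

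On the other hand, $P$ has at most $(2p+1)^p$ vertices. At any vertex, add $p$ linearly independent tight normals. The sum lies in $\{-p,\dots,p\}^p$, and the vertex is the unique maximizer over $P$ of the corresponding linear function. Different vertices therefore give different sums.

Taking expectations shows that there are at most $e[(R+1)(2p+1)]^p$ anchors. Multiplying by $2^p$ proves the lemma. $\square$

## C THE FIRST STAGE

We prove Proposition 8, using the following compression fact.

*If finitely many closed convex sets in $\mathbb R^p$ intersect, then the minimum-norm point $y$ of their intersection is also the minimum-norm point of the intersection of at most $p$ of them.*

For $y=0$, take the empty subfamily. Otherwise, add the open ball of radius $\|y\|$ about the origin to the family. By Helly's theorem, some subfamily of at most $p+1$ sets has empty intersection. It must include the ball, which proves the fact.

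**Batches.** Choose a multiple $N$ of $8$ with $32(p+\log(5/\delta))\le N\le Ck$. A *round* consists of $N$ independent batches of $b$ traces. Let $\ell_i(w)$ be the conditional negative log-likelihood of batch $i$. It is finite, continuous, and convex. Put $r_i(w)=\ell_i(w)-\ell_i(w_\star)$. For fixed $w$,

$$\mathbb Ee^{-r_i(w)}=1,\qquad\mathbb Ee^{-r_i(w)/2}=(1-\mathcal H(w))^b .$$

These identities imply

$$\Pr(r_i(w)\le-24)\le e^{-24}, \tag{8}$$

$$\Pr(r_i(w)\le26)\le e^{13-b\mathcal H(w)}\le e^{-24}\quad\text{if }\mathcal H(w)>37/b, \tag{9}$$

$$\Pr(r_i(w)>2)\le\frac{\mathbb E(1-e^{-r_i(w)/2})^2}{(1-e^{-1})^2}\le6b\,\mathcal H(w). \tag{10}$$

Let $\mathcal U$ be the event that every $w\in\mathbb R^p$ has $r_i(w)\le-24$ on fewer than $N/4$ batches.

If $\mathcal U$ fails, compression gives disjoint index sets $J,I$, with $|J|\le p$ and $|I|=N/8$, such that the minimum-norm point of $\bigcap_{i\in J}\{r_i\le-24\}$ has $r_i\le-24$ throughout $I$. For fixed $J$ and $I$, this point is independent of the batches in $I$. By (8) and a union bound,

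$$\Pr(\mathcal U^c)\le3^Ne^{-3N}\le e^{-N}.$$

**First round: a list.** Choose $u$ such that every $w$ has $\ell_i(w)\le\ell_i(u)-24$ on fewer than $N/4$ batches. On $\mathcal U$, the vector $w_\star$ qualifies. Moreover, for any qualifying $u$, the set

$$I_0=\{i:|r_i(u)|<24\}$$

has more than $N/2$ elements.

For each $J$ with $|J|\le p$, let $u_J$ be the minimum-norm point satisfying $\ell_i(w)\le\lceil\ell_i(u)\rceil$ for all $i\in J$. These points form a list of size at most $2^N$. By compression, there is a set $J\subseteq I_0$ for which $u_J$ satisfies the constraints of all $i\in I_0$. This point has $r_i(u_J)\le26$ on at least $N/4$ batches outside $J$.

For $i\in I_0$, we have $\lceil\ell_i(u)\rceil=\lceil\ell_i(w_\star)\rceil+j_i$ with an integer $|j_i|\le24$. Given $w_\star$, this particular $u_J$ is thus determined by the batches in $J$ and the offsets $(j_i)_{i\in J}$.

There are at most $51^N$ choices of $J$, its offsets, and a disjoint set of $N/4$ batches. Fix one choice and condition on the batches in $J$. If the resulting point exists and has $\mathcal H>37/b$, then (9) shows that it has $r_i\le26$ on all $N/4$ chosen batches with probability at most $e^{-6N}$. Except with further probability $51^Ne^{-6N}\le e^{-N}$, the list therefore contains a point $u_\circ$ with $\mathcal H(u_\circ)\le37/b$.

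**Second round: selection.** Draw a fresh round with batch size $b'$, where $b=2000b'$. From here on, $\ell_i$, $r_i$, and $\mathcal U$ refer to this round.

By (10), $\Pr(r_i(u_\circ)>2)<1/8$. By Hoeffding's inequality, fewer than $N/4$ batches have $r_i(u_\circ)>2$, except with probability $e^{-N/32}$. Together with $\mathcal U$, this shows that $v=u_\circ$ has the following property: for every $w$, the inequality $\ell_i(v)\le\ell_i(w)+26$ holds on more than $N/2$ batches.

Output any list member $v$ with this property. Taking $w=w_\star$ gives $r_i(v)\le26$ on more than $N/2$ batches. By (9) and a union bound over list members and index sets, $\mathcal H(v)\le37/b'$ except with probability $4^Ne^{-12N}\le e^{-N}$. If a required choice does not exist in either round, output zero.

The total failure probability is at most $5e^{-N/32}\le\delta$. Set $b'=\lfloor m/(2001N)\rfloor$. If $b'=0$, the claim follows from $\mathcal H\le1$. Otherwise $37/b'\le Ck/m$. $\square$

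## D SMOOTHING AND AGGREGATION DETAILS

Let $\psi(u)=u\log u-u+1$ and $\log_+u=\max\{0,\log u\}$. We use two standard inequalities, valid for $u\ge0$:

$$\psi(u)\le(2+\log_+u)(\sqrt u-1)^2,\qquad u\log^2u\le(2+\log_+u)\,\psi(u). \tag{11}$$

To verify them, subtract the left side from the right side.

- In the first inequality, the difference at $u=e^{2y}\ge1$ is $3e^{2y}-4(1+y)e^y+2y+1$, which has nonnegative Taylor coefficients. At $u=z^{-2}\le1$, it is $u(z^2-4z+3+2\log z)$, and the factor in parentheses increases from zero on $z\ge1$.
- In the second, put $u=e^y$. For $y\ge0$, the difference is $(y-2)e^y+y+2$, which has nonnegative Taylor coefficients. For $y\le0$, it is $2-(y^2-2y+2)e^y$, which decreases to zero as $y$ increases to $0$.

### D.1 Proof of Lemma 9

Each point satisfies $(\sqrt a-\sqrt b)^2\le2\eta$, so $a\le2b+4\eta$. Put $\tilde b=b+\lambda/K$. Then

$$a/\tilde b\le4K(1+\eta/\lambda),\qquad\sum\big(\sqrt a-\sqrt{\tilde b}\big)^2\le4\eta+2\lambda .$$

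The divergence in the lemma equals $\sum\tilde b\,\psi(a/\tilde b)-\lambda+\log(1+\lambda)$. By (11), it is at most

$$(4\eta+2\lambda)\big[2+\log(4K)+\log(1+\eta/\lambda)\big].$$

The bound $\lambda\log(1+\eta/\lambda)\le\eta$ completes the proof. $\square$

### D.2 Proof of Lemma 10

**The estimator.** Given a collection $T$ of $t-1$ labeled examples and a test prompt $x$, let $\mathcal G$ be the list assigned to all $t$ prompts. For a subset $I$ of the indices of $T$, define

$$b_I(y\mid x)=\frac{\sum_{g\in\mathcal G}g(y\mid x)\prod_{i\in I}g(Y_i\mid X_i)}{\sum_{g\in\mathcal G}\prod_{i\in I}g(Y_i\mid X_i)}.$$

Let $f_T$ be the average of $b_I$ when $|I|$ is uniform on $\{0,\dots,t-1\}$ and $I$ is uniform given its size. This predictor does not depend on the order of $T$, and it satisfies $\underline f\le f_T\le e^\Lambda\underline f$. Let $f_t$ be $f_T$ for the first $t-1$ examples, and output

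$$\widehat f=\frac1m\sum_{t=m+1}^{2m}f_t .$$

For every collection $S$ of $t$ examples and every $g$ in the list assigned to its prompts,

$$\sum_{i\le t}\log\frac{g(Y_i\mid X_i)}{f_{S\setminus i}(Y_i\mid X_i)}\le H. \tag{12}$$

To see this, process $S$ in any order with the uniform Bayesian mixture over the list. The product of the predictions is the mixture likelihood, which is at least $e^{-H}\prod_ig(Y_i\mid X_i)$. In a uniformly random order, the predecessors of $i$ have the distribution of $I$ above. Averaging over orders and applying Jensen's inequality gives (12).

**A bounded loss.** For a conditional law $g$ with $\underline f\le g\le e^\Lambda\underline f$, put

$$D_g=\log\frac{\max\{f_\star,\underline f/2\}}g,\qquad\kappa_g(x)=\mathrm{KL}\big(f_\star(\cdot\mid x)\,\|\,g(\cdot\mid x)\big)=\sum_yg\,\psi(f_\star/g).$$

Then $|D_g|\le\Lambda+1$, and

$$\kappa_g(x)\le\mathbb E[D_g\mid X=x]\le3\kappa_g(x),\qquad\mathbb E[D_g^2\mid X=x]\le(2+\Lambda)\kappa_g(x). \tag{13}$$

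Indeed, the maximum changes only labels with $f_\star<\underline f/2\le g/2$. At such a label it increases the mean by

$$f_\star\log\frac{\underline f}{2f_\star}\le\frac g{2e}\le2g\,\psi(1/2)\le2g\,\psi(f_\star/g).$$

It also reduces the absolute value of the log-ratio. The second-moment bound then follows from (11) and $f_\star/g\le e^\Lambda$.

Set $\gamma=1/(4(2+\Lambda))$, so that $|\gamma D_g|\le1/4$. For $m<t\le2m$, let $g_t$ minimize $\sum_{i\le t}\kappa_g(X_i)$ over $\mathcal G(X_1,\dots,X_t)$, with ties broken by a fixed order on the list. Define

$$D_t=D_{f_t}(X_t,Y_t),\qquad B_t=\frac1t\Big(H+\sum_{i\le t}D_{g_t}(X_i,Y_i)\Big),\qquad\Pi=\prod_t(1+\gamma D_t).$$

All sums and products over $t$ range over $m<t\le2m$.

**Forward bound.** For $u\ge-1/2$, we have $(1+u)^{-1}\le1-u+2u^2$. By (13), the conditional mean of $(1+\gamma D_t)^{-1}$ given the first $t-1$ examples is at most $1-\gamma\mathcal R(f_t)/2$. Therefore

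$$\mathbb E\Big[\Pi^{-1}\exp\Big(\frac\gamma2\sum_t\mathcal R(f_t)\Big)\Big]\le1. \tag{14}$$

**Backward bound.** Let $\mathcal B_t$ be generated by the multiset of the first $t$ examples and the ordered later examples. These $\sigma$-fields grow as $t$ decreases. The variable $B_t$ is $\mathcal B_t$-measurable, and $D_t$ is $\mathcal B_{t-1}$-measurable.

Given $\mathcal B_t$, example $t$ is uniform in the multiset. Hence (12) gives $\mathbb E[D_t\mid\mathcal B_t]\le B_t$. Conditioning successively and using $1+u\le e^u$, we obtain

$$\mathbb E\Big[\Pi\exp\Big(-\gamma\sum_tB_t\Big)\Big]\le1. \tag{15}$$

**Comparator bound.** Condition on all prompts. This fixes $\mathcal E$ and every $g_t$, and leaves the labels independent. For $0<\theta\le\gamma$, the bound $e^u\le1+u+u^2$ on $[-1,1]$ and (13) give

$$\mathbb E[e^{\theta D_g}\mid X=x]\le e^{4\theta\kappa_g(x)}.$$

Take $\theta=\gamma m/t$. On $\mathcal E$, the conditional mean of $e^{\gamma mB_t}$ is then at most $e^{5\gamma H}$. By convexity of the exponential,

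$$\mathbb E\Big[\mathbf 1_{\mathcal E}\exp\Big(\gamma\sum_tB_t\Big)\Big]\le\frac1m\sum_t\mathbb E\big[\mathbf 1_{\mathcal E}\,e^{\gamma mB_t}\big]\le e^{5\gamma H}. \tag{16}$$

Apply Markov's inequality at level $\delta/3$ to each of (14)–(16), and multiply the resulting bounds. Outside an event of probability $\delta$, the event $\mathcal E$ implies

$$\frac\gamma2\sum_t\mathcal R(f_t)\le5\gamma H+3\log(3/\delta).$$

Convexity of $\mathcal R$ proves the lemma. $\square$

## E LOWER-BOUND DETAILS

We prove Theorem 5 using generators without an intercept, so the result covers both classes.

### E.1 Limits and reduction to one step

A learner that succeeds for all finite weights also succeeds for every pointwise limit of the trajectory laws. To see this, fix a sample and the learner's random seed. If the output has risk above $\epsilon$ under the limit, lower semicontinuity of KL gives risk above $\epsilon$ at all late terms of the sequence. The probability of each sample converges. By Fatou's lemma, the failure probability under the limit is at most $\delta$. We may therefore send weights to infinity.

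Let $d'=d-3$. Use prompts $x'011$ with $x'\in\{0,1\}^{d'}$ and weights $(w',-B,2B,-2B)$. The last three bits contribute the following scores.

| Last three bits | 011 | 111 | 110 | 101 | 010 |
|---|---|---|---|---|---|
| Contribution | $0$ | $-B$ | $B$ | $-3B$ | $2B$ |

The first token has mean $\sigma(\langle w',x'\rangle)$. It leaves the last three bits equal to $111$ or $110$. As $B\to\infty$, they then follow

$$111\to110\to101\to010\to101\to\cdots.$$

Thus $Z_t=1-Z_{t-1}$ for all $t\ge2$. The full trace is a known function of $Z_1$, and $Z_M$ equals $Z_1$ or $1-Z_1$ according to the parity of $M$.

A learner at horizon $M$ therefore gives a one-step learner in dimension $d'$ with the same guarantee. It remains to bound the sample size $n$ of such a learner. Write $\widehat q(x)$ for its predicted probability of the label $1$.

### E.2 The dimension term

By Bertrand's postulate, for large $d$ there is a prime $q$ with $d'/72\le G=q^3\le d'/9$. Set

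$$R=\big\lfloor\min\{\sqrt q,\epsilon^{-1/2}\}\big\rfloor,\qquad\mu=\frac{200\,\epsilon}{G\log R}.$$

Give each prompt $x_{j,r}$ of Lemma 11, padded with zeros, mass $\mu$. For suitable $d_0$ and $\epsilon_0$, we have $R\ge3$ and total mass at most $200\sqrt\epsilon\le1$. Put the remaining mass on the zero vector, whose label is a fair coin for every $w$.

Draw the $s_j$ independently, with $\Pr(s_j=0)=1/2$ and $\Pr(s_j=r)=1/(2R)$ for $1\le r\le R$. Scale the weights of Lemma 11 to infinity. The label of $x_{j,r}$ is then $\mathbf 1\{s_j=r\}$.

Suppose $n\le1/(100\mu)$. Call group $j$ *open* if the sample contains no label $1$ from it and misses at least half of its prompts. By a union bound and Markov's inequality, a group fails to be open with probability at most $n\mu/2+2n\mu\le1/40$. With probability at least $19/20$, at least $G/2$ groups are open.

Condition on the sample and the seed. The $s_j$ remain independent, because the likelihood factors over groups. In an open group, $s_j=0$ has posterior probability at least $1/2$, and each missed index has posterior probability at least $1/(2R)$. One of two cases holds.

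- At least $R/4$ missed prompts have $\widehat q\ge R^{-1/2}$. If $s_j=0$, the group contributes at least $\mu\sqrt R/4$ to the risk.
- At least $R/4$ missed prompts have $\widehat q<R^{-1/2}$. With posterior probability at least $1/8$, one of them has label $1$, and it contributes at least $\mu(\log R)/2$.

Each open group thus contributes at least $\mu(\log R)/4$ with probability at least $1/8$, independently of the others. If at least $G/2$ groups are open, a Chernoff bound shows that at least $G/32$ of them do so, except with probability $e^{-G/128}$. The risk is then at least $200\epsilon/128>\epsilon$.

For large $d$, the failure probability exceeds $1/2$ on average over $s$, and hence for some fixed $s$. A successful learner must have

$$n>\frac1{100\mu}\ge c\,\frac{d\log\min\{d,1/\epsilon\}}\epsilon . \tag{17}$$

### E.3 The confidence term

Now set

$$R=\big\lfloor\min\{2^{d'-1},\epsilon^{-1/2}\}\big\rfloor,\qquad\theta=\frac{4\epsilon R}{\log R}.$$

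For suitable $d_0$ and $\epsilon_0$, the integer $R$ is large and $\theta\le1/2$. Take the uniform law on $R$ distinct prompts $x_1,\dots,x_R$ whose first coordinate is $1$.

Under the null model, all labels are $0$. Under alternative $r$, the label of $x_r$ is $1$ with probability $\theta$, and all other labels are $0$. Both are limits of logistic models. The null uses the score $-B$. The alternative uses the score $\sigma^{-1}(\theta)-B\|x-x_r\|_1$, which is linear on Boolean vectors with first coordinate $1$.

Under the null, the learner has $R^{-1}\sum_r\widehat q(x_r)\le\epsilon$ with probability at least $1/2$. On that event, at least half of the indices $r$ satisfy both of the following conditions:

$$\widehat q(x_r)\le4\epsilon,\qquad x_r\text{ occurs at most }4n/R\text{ times}.$$

For some fixed $r$, these conditions therefore hold with null probability at least $1/4$. Under alternative $r$, they hold with probability at least

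$$\tfrac14(1-\theta)^{4n/R}\ge\tfrac14\exp(-32\epsilon n/\log R).$$

When they hold, the risk under that alternative is at least

$$\frac\theta R\log\frac\theta{4e\epsilon}=\frac{4\epsilon}{\log R}\log\frac R{e\log R}>\epsilon .$$

Hence $n\ge\log(1/(4\delta))\log R/(32\epsilon)$. For $\delta\le1/16$, this gives

$$n\ge c\,\frac{\log(1/\delta)\min\{d,\log(1/\epsilon)\}}\epsilon . \tag{18}$$

For $\delta>1/16$, inequality (18) follows from (17) after reducing $c$. Averaging (17) and (18) proves Theorem 5. $\square$

## F PROPER LEARNERS

We prove Theorem 6, using the classical fact that an alternating decision list needs exponentially large weights. We may assume $n\ge1$, since a learner can ignore a sample and $F_d/(16\epsilon)>1$.

For $1\le j<d$, let

$$x_j=e_j+\sum_{i<j,\ j-i\text{ odd}}e_i .$$

Give $x_j$ label $1$ for even $j$ and label $0$ for odd $j$. Add two rare prompts, $e_d$ and $e_d+e_{d-1}$, with a common label $b\in\{0,1\}$. Each rare prompt has mass $1/(8n)$. The prompts $x_j$ share the remaining mass equally, so each has mass at least $1/(2d)$.

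Put $y_j=(-1)^jw_j$. The margin of $w$ at $x_j$ is

$$y_j-y_{j-1}-y_{j-3}-\cdots .$$

The choice $y_j=F_{j+1}$ makes every such margin equal to $1$. Taking $w_d=\pm2F_d$ and scaling to infinity realizes either value of $b$. By Appendix E.1, the learner must succeed on both limits.

Suppose an output $w$ has risk at most $\epsilon$ for some $b$. Its logarithmic loss at each $x_j$ is at most $2d\epsilon\le1/4<\log(1+e^{-1})$. Every margin is therefore at least $1$, and induction gives $|w_{d-1}|\ge F_d$. The scores of the two rare prompts differ by $w_{d-1}$, so one has absolute value at least $F_d/2$. For one value of $b$, that prompt contributes at least $F_d/(16n)$ to the risk.

If $n<F_d/(16\epsilon)$, every proper output thus fails for at least one value of $b$. Draw $b$ uniformly. With probability at least $3/4$, the sample contains neither rare prompt, and on that event the output is independent of $b$. The failure probability is at least $3/8>1/3$. $\square$

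## G FURTHER SCOPE AND LIMITATIONS

Our results concern binary tokens and a correctly specified logistic generator. They do not improve the misspecified oracle inequality or the general rational-model theorem of Dewasurendra (2026). The learner is information-theoretic, and we have not optimized its constants.

The reference generator is the same for all statistics. The learned smoothing depends on the chosen statistic and on $\delta$. Theorem 3 covers the entire trajectory by taking $K=2^M$, but its bound then depends on the horizon, and we do not claim that it is optimal in that case.
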